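# Decentralized Personalized Federated Learning with a Few Samples per Client

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication bounds for personalized federated learning with a graph penalty usually assume that every local loss is strongly convex. This fails for a client with fewer samples than parameters, which is the client that most needs to collaborate. We determine the number of rounds required in this regime, up to logarithmic factors, for every weighted network, every penalty parameter $\lambda$, and among all protocols. It is the distance that a random walk on the network covers before it has been exposed to enough data. The lower bound holds already for least squares with Gaussian data. With $m\le d$ samples per client in dimension $d$, the answer is $\sqrt{\lambda/m}+d/m$ on a long cycle and $\sqrt{(\lambda+d)/m}$ on a large torus of any fixed dimension at least two. In particular, it does not vanish with $\lambda$. On these networks it is attained by a gossip method that sends one vector per edge in each round.

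**Keywords:** Federated Learning, Distributed Optimization, Lower Bounds, Random Walks

## 1 Introduction

In federated learning, $n$ clients hold convex losses $f_1,\dots,f_n$ on $\mathbb R^d$. In its personalized form, each client keeps its own model, and differences between the models are penalized [6]. Sadiev, Dvinskikh, Beznosikov and Gasnikov [12] took the penalty from the communication network:

$$\min_{x=[x_1,\dots,x_n]\in\mathbb R^{nd}}F(x)=\sum_{k=1}^n f_k(x_k)+\frac\lambda2\langle x,Wx\rangle. \tag{1}$$

We use the normalization of the extended version [11]. We take $\lambda>0$ and $W=\hat W\otimes I_d$, where $\hat W$ is the Laplacian of a connected graph with edge weights $w_{ij}>0$. Its largest and smallest positive eigenvalues are $\lambda_{\max}$ and $\lambda_2$. Distances in the graph are counted in hops.

For $L$-smooth and $\mu$-strongly convex $f_k$, the method of [11, 12] needs

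$$\tilde O\left(\min\left\{\sqrt{\lambda\lambda_{\max}/\mu},\ \sqrt{L\lambda_{\max}/(\mu\lambda_2)}\right\}\right) \tag{2}$$

rounds. A lower bound in the style of [13], for span methods on a specially chosen graph and losses, is given in [11]. The message of (2) is that a weak penalty makes communication cheap.

However, a client that fits a linear model to $m<d$ samples has $\mu=0$, and then (2) says nothing. The experiment in [12] is of this kind, with one random sample per node. We ask what replaces (2) when curvature is present only on average.

**Assumption RC (Random curvature).** There are independent random matrices $H_1,\dots,H_n$ and constants $L\ge\mu>0$ such that

1. $0\preceq H_k\preceq LI$ and $\mathbb EH_k\succeq\mu I$;
2. $f_k(x)-\frac12\langle x,H_kx\rangle$ is proper, closed and convex. It may depend on $H_1,\dots,H_n$ in any way.

Fix a failure probability $\delta\le1/8$ and put

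$$\kappa=\frac L\mu,\qquad \Lambda=8\log\frac{nd}\delta,\qquad \Gamma=\frac{n(L+\lambda\lambda_{\max})}{\min\{\mu,\lambda\lambda_2\}}.$$

Throughout we assume $n\ge2\Lambda\kappa$, which means that the network as a whole has enough data.

The main example is the **few-sample model**

$$f_k(x)=\sum_{i=1}^m\varphi_{ki}(\langle a_{ki},x\rangle)+\psi_k(x). \tag{3}$$

The features $a_{ki}$ are independent, with $\mathbb E\,aa^\top=I$ and $\mathbb E\|a\|^2aa^\top\preceq8dI$. The functions $\varphi_{ki}:\mathbb R\to\mathbb R$ are $1$-strongly convex, for instance $\frac12(u-b_{ki})^2$ with arbitrary labels. The term $\psi_k$ is an optional proper closed convex regularizer or constraint.

Let $Q_k=\sum_ia_{ki}a_{ki}^\top$, and obtain $H_k$ by clipping its eigenvalues at $L=8(d+m)$. Then $H_k\succeq Q_k-Q_k^2/(4L)$ and $\mathbb EQ_k^2\preceq mLI$. So Assumption RC holds with

$$\mu=m/2,\qquad \kappa=16(1+d/m).$$

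An *$N$-round protocol* is any rule in which the output $\hat x_k$ of client $k$ depends only on the data within distance $N$ of $k$, on $W$ and $\lambda$, and on shared random bits. The output is an *$\varepsilon$-solution* if $\max_k\|\hat x_k-x_k^*\|\le\varepsilon\max_k\|x_k^*\|$, where $x^*$ solves (1). We take $\varepsilon\le1/2$.

To state the answer, let $\xi_s$ be the continuous-time random walk that jumps from $i$ to $j$ at rate $\lambda w_{ij}$. We write $\mathbf E_k,\mathbf P_k$ for the walk started at $k$, and $\mathbb E$ for the data. Let $\ell_j(s)$ be the time spent at $j$ up to time $s$. Let $\tau_r$ be the first time the walk is at distance $r$ from its start. Define the *exposure*

$$\Phi(s)=\sum_{j=1}^n\min\{\mu\,\ell_j(s),\,1/\kappa\}$$

and the *collaboration radius*

$$\rho=\min\{r\ge1:\ q(r)\le1/2\},\qquad q(r)=\max_k\mathbf E_k\big[e^{-\Phi(\tau_r)};\ \tau_r<\infty\big]. \tag{4}$$

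Thus exposure grows at rate $\mu$, but no client contributes more than $1/\kappa$. The radius is nondecreasing in $\lambda$, and its extreme values are as follows.

* As $\lambda\to0$, it tends to the distance the walk covers before visiting about $\kappa$ *distinct* clients. In model (3), these clients hold about $d$ samples when $m\le d$.
* As $\lambda\to\infty$, it tends to the diameter plus one.

We prove that $\tilde O(\rho)$ rounds suffice on every network (Theorem 2), and that in model (3) every protocol needs $\Omega(\rho)$ rounds (Theorem 3). We also bound the strong convexity that the penalty creates (Theorem 1), which yields a gossip method (Theorem 4).

The closest work on (1) with random high-dimensional data that we know of is [14], which studies generalization error rather than communication. Decay of sensitivity in network optimization is studied in [10, 15] under deterministic curvature conditions, and [10] already uses killed random walks. For $d=1$, our setting is a walk among random traps, where the role of the number of visited sites is classical [5]. Related capacity effects appear in homogenization [4] and in Laplacian learning with few labels [3]. Here the traps are noncommuting matrices that may all be singular, the losses are nonlinear, and the graph is arbitrary.

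## 2 Curvature from Collaboration

We first show that $F$ is strongly convex even if no $f_k$ is. For a positive diagonal matrix $T=\mathrm{diag}(t_k)$, let $G(T)=(\lambda\hat W+T)^{-1}$. The function

$$t\mapsto t\big(1+\Lambda L\max_kG_{kk}(tI)\big)$$

increases continuously from $\Lambda L/n\le\mu/2$ to infinity. Let $\mu_*$ be the point at which it equals $\mu$. Write $H=\mathrm{diag}(H_1,\dots,H_n)$.

**Theorem 1.** *There is a deterministic diagonal $T\succeq\mu_*I$ such that $G=G(T)$ satisfies*

$$t_k(1+\Lambda LG_{kk})=\mu\quad\text{for all }k. \tag{5}$$

*With probability at least $1-\delta$,*

$$\lambda W+H\succeq\tfrac12(\lambda\hat W+T)\otimes I_d, \tag{6}$$

*so that $F$ is $\mu_*/2$-strongly convex. Moreover,*

$$\frac1{\mu_*}\le\frac2\mu+\frac{2\Lambda\kappa R_0}\lambda,\qquad R_0=\max_k(\hat W^+)_{kk}, \tag{7}$$

*where $\hat W^+$ is the pseudoinverse. If all weights equal one, (7) also holds with $R_0=2\Lambda\kappa$.*

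*Proof.* The map $T\mapsto\mathrm{diag}\big(\mu/(1+\Lambda LG_{kk}(T))\big)$ is continuous, order preserving and bounded by $\mu I$. Its value at $\mu_*I$ is at least $\mu_*I$. Hence its iterates from $\mu_*I$ increase to a solution of (5).

We use the matrix Chernoff bound [18]. For independent positive semidefinite $nd\times nd$ matrices $Z_i$ with $\|Z_i\|\le1/\Lambda$ and $\sum_i\mathbb EZ_i\succeq I$, it gives $\sum_iZ_i\succeq I/2$ with probability at least $1-nd\,e^{-\Lambda/8}=1-\delta$. In the spirit of the resistance weights of [16], take

$$Z_k=\frac{t_k}\mu\big(G^{1/2}e_ke_k^\top G^{1/2}\big)\otimes H_k.$$

By (5), $\|Z_k\|\le t_kLG_{kk}/\mu\le1/\Lambda$. Add the deterministic matrix $(G^{1/2}\lambda\hat WG^{1/2})\otimes I_d\preceq I$, cut into $\lceil\Lambda\rceil$ equal pieces. The expectations then sum to at least $I$. Since $t_k\le\mu$, we obtain (6).

Suppose that $G_{kk}(tI)\le\frac1{st}+\frac{R_0}\lambda$ for all $k$ and $t$, with some $s\ge2\Lambda\kappa$. Then $\mu\le\mu_*(1+\Lambda LR_0/\lambda)+\mu/2$, which is (7). The spectral decomposition of $\hat W$ gives this hypothesis with $s=n$ and the first value of $R_0$.

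For unit weights, take a connected set of $s=\lceil2\Lambda\kappa\rceil$ nodes containing $k$. For any $u\in\mathbb R^n$, one of these nodes has $u_j^2\le\|u\|^2/s$. Therefore

$$|u_k|\le\frac{\|u\|}{\sqrt s}+\sqrt{(s-1)\langle u,\hat Wu\rangle}.$$

Since $G_{kk}=\max_{u\ne0}u_k^2/\langle u,G^{-1}u\rangle$, the Cauchy–Schwarz inequality gives $G_{kk}(tI)\le\frac1{st}+\frac{s-1}\lambda$. $\square$

Using $(\hat W^+)_{kk}\le1/\lambda_2$ and $2\Lambda\kappa\le n$ in (7), we get

$$(L+\lambda\lambda_{\max})/\mu_*\le2\Gamma. \tag{8}$$

### 2.1 Random Walk Estimates

**Lemma 1.** *For all integers $r,p\ge1$, we have $q((2p-1)r)\le q(r)^p$.*

*Proof.* Start the walk at a node $k$ that has some node at distance $(2p-1)r$; other starting nodes contribute zero. For $i=0,\dots,p-1$, let the $i$-th *piece* of the walk begin at $\tau_{2ir}$ and end when the walk is at distance $r$ from $\xi_{\tau_{2ir}}$. The piece ends by time $\tau_{(2i+1)r}$. Until it ends, it stays in

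$$V_i=\{j:(2i-1)r<\mathrm{dist}(k,j)<(2i+1)r\}.$$

Let $\Phi_i$ be the exposure computed from this piece alone. The sets $V_i$ are disjoint, so $\Phi(\tau_{(2p-1)r})\ge\sum_i\Phi_i$. By the strong Markov property, the mean of $e^{-\Phi_i}$ given the walk up to $\tau_{2ir}$ is at most $q(r)$. $\square$

The next lemma connects equation (5) with the radius (4).

**Lemma 2.** *Let $T$ solve (5). Kill the walk at rate $t_j$ while it is at $j$, and let $\zeta$ be the killing time. There is an integer $R=O(\Lambda\rho)$ such that*

$$\mathbf P_k(\tau_r<\zeta)\le2^{-\lfloor r/R\rfloor}\quad\text{for all }k,r.$$

*Proof.* The matrix $G$ is the Green function of the killed walk. Thus $\mathbf E_j\ell_j(\zeta)=G_{jj}$, and the walk from $k$ reaches $j$ alive with probability $G_{kj}/G_{jj}$. Also $\sum_jG_{kj}t_j=1$, because $\hat W\mathbf 1=0$. By (5),

$$\mathbf E_k\Phi(\zeta)\le\sum_j\frac{G_{kj}}{G_{jj}}\,\mu\min\Big\{G_{jj},\frac1L\Big\}
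=\sum_jG_{kj}t_j(1+\Lambda LG_{jj})\min\Big\{1,\frac1{LG_{jj}}\Big\}\le1+\Lambda.$$

Put $a=4(1+\Lambda)$, $p=\lceil6(1+\Lambda)\rceil+2$ and $R=(2p-1)\rho$. Markov's inequality and Lemma 1 give

$$\mathbf P_k(\tau_R<\zeta)\le\mathbf P_k(\Phi(\zeta)\ge a)+e^aq(R)\le\tfrac14+e^a2^{-p}\le\tfrac12.$$

To reach distance $r$, the walk must survive $\lfloor r/R\rfloor$ successive displacements by $R$. $\square$

We also need the matrix Feynman–Kac formula. Let $Q_j\succeq0$ be any matrices, and let $\Pi_s$ solve $\Pi_s'=-\Pi_sQ_{\xi_s}$ with $\Pi_0=I$. Then $\|\Pi_s\|\le1$. Let $B$ be a proper subset of the nodes, with exit time $\tau$. If $\lambda(Wy)_j+Q_jy_j=0$ for all $j\in B$, then $\Pi_sy_{\xi_s}$ stopped at $\tau$ is a bounded martingale. Hence

$$y_j=\mathbf E_j[\Pi_\tau\,y_{\xi_\tau}]. \tag{9}$$

## 3 Main Results. Near-Optimal Algorithms

The upper bound says that the model of a client is determined by the data within distance $\tilde O(\rho)$.

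> **Algorithm 1** (neighborhood solve with radius $r$), at client $k$.
> 1. In $r-1$ rounds, collect the losses of $B=\{j:\mathrm{dist}(k,j)<r\}$.
> 2. Find the minimizer $x^B$ of $\sum_{j\in B}f_j(x_j)+\frac\lambda2\langle x,Wx\rangle$ subject to $x_j=0$ for $j\notin B$.
> 3. Output $x^B_k$.

**Theorem 2.** *Let Assumption RC hold. With probability at least $1-2\delta$ over $H$, simultaneously for all admissible losses, Algorithm 1 with a suitable radius returns an $\varepsilon$-solution in*

$$N^{\rm comm}=O\Big(\rho\,\log\frac{nd}\delta\,\log\frac\Gamma\varepsilon\Big)$$

*rounds. If each $f_k$ is quadratic with Hessian $H_k$, then $N^{\rm comm}=O\big(\rho\log\frac{nd}{\varepsilon\delta}\big)$ rounds suffice.*

For least squares with standard Gaussian features, the additional condition holds with probability at least $1-ne^{-(d+m)}$, by the usual bound on the norm of a Gaussian matrix.

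*Proof.* Assume (6), so that $x^*$ exists and is unique, and fix $k$. If $B$ contains all nodes, the output is exact. Otherwise put $y=x^*-x^B$ and $X=\lambda W+H$. For $j\in B$, both $x^*$ and $x^B$ satisfy $-\lambda(Wx)_j\in\partial f_j(x_j)$. Assumption RC therefore gives

$$\langle y_j,(Xy)_j\rangle\le0\quad(j\in B),\qquad y_j=x_j^*\quad(j\notin B). \tag{10}$$

**Case 1: general losses.** We use Agmon's weighted energy method [1], with a Hardy weight built from the Green function as in [7]. Write $\mathcal E(z)=\langle z,((\lambda\hat W+T)\otimes I_d)z\rangle$. For positive numbers $g_j$ and $z_j=g_jy_j$, expanding edge by edge gives

$$\langle z,Xz\rangle=\sum_jg_j^2\langle y_j,(Xy)_j\rangle+\lambda\sum_{\{i,j\}}w_{ij}(g_i-g_j)^2\langle y_i,y_j\rangle.$$

With $u_j=\|z_j\|$, relations (6) and (10) imply

$$\tfrac12\mathcal E(z)\le\Big(\max_{j\notin B}g_j^2\Big)\|X\|\,\|x^*\|\,\|y\|+\lambda\sum_{\{i,j\}}w_{ij}\Big(\frac{g_i}{g_j}+\frac{g_j}{g_i}-2\Big)u_iu_j. \tag{11}$$

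Taking $g\equiv1$ and using (8), we find $\|y\|\le4\Gamma\|x^*\|$.

Now take $h_j=G_{jk}>0$ and $g_j=h_j^{1/4}$. On an edge $\{i,j\}$, put $s=\sqrt{h_j/h_i}$. Two applications of the AM–GM inequality, together with $1-s=\frac12(1-s^2)+\frac12(1-s)^2$, give

$$(u_i-u_j)^2\ge u_i^2(1-s)+u_j^2(1-s^{-1})\ge\frac{u_i^2(1-s^2)+u_j^2(1-s^{-2})}2+(s+s^{-1}-2)u_iu_j.$$

Multiply by $\lambda w_{ij}$ and sum over the edges. The fractions sum to $\frac12\sum_iu_i^2\lambda(\hat Wh)_i/h_i$. This is at least $-\frac12\sum_it_iu_i^2$, because $(\lambda\hat W+T)h=e_k\ge0$. Since $|u_i-u_j|\le\|z_i-z_j\|$, we conclude that

$$\lambda\sum_{\{i,j\}}w_{ij}(s+s^{-1}-2)u_iu_j\le\mathcal E(z).$$

Moreover, $s^{1/2}+s^{-1/2}-2\le\frac14(s+s^{-1}-2)$. So the last term of (11) is at most $\mathcal E(z)/4$, and

$$\mathcal E(z)\le16\,\Gamma\,\|X\|\,\|x^*\|^2\max_{j\notin B}G_{jk}^{1/2}.$$

On the left, $\mathcal E(z)\ge\|z_k\|^2/G_{kk}=\|y_k\|^2G_{kk}^{-1/2}$. On the right, $G_{jk}\le\mathbf P_k(\tau_r<\zeta)\,G_{jj}$ for $j\notin B$. All diagonal entries of $G$ are at most $1/\mu_*$. Using (8) and $n\le\Gamma$, we obtain

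$$\|y_k\|^2\le32\,\Gamma^3\,\mathbf P_k(\tau_r<\zeta)^{1/2}\max_j\|x_j^*\|^2.$$

By Lemma 2, a radius $r=O(\Lambda\rho\log(\Gamma/\varepsilon))$ is enough.

**Case 2: quadratic losses.** Here $(Xy)_j=0$ on $B$. Formula (9), with the matrices $H_j$, gives

$$\|y_k\|\le\mathbf E_k\|\Pi_{\tau_r}\|\cdot\max_j\|x_j^*\|.$$

We bound the first factor under the unconditioned law of $H$. Independent factors would contract as in the randomized Kaczmarz method [17]. The walk revisits clients, however, so we use a leave-one-out argument.

Let $r=(2p-1)\rho$. Fix the path of the walk, and use the pieces of Lemma 1 with step $\rho$. For a fixed $v_0$, the vector $v_s=\Pi_s^\top v_0$ solves $v_s'=-H_{\xi_s}v_s$.

Consider the time block $[\tau_{(2i-1)\rho},\tau_{(2i+1)\rho}]$, where $\tau_{-\rho}=0$. Let $v_{\rm in}$ and $v_{\rm out}$ be the values of $v$ at its ends. Condition on all $H_j$ with $j\notin V_i$; this determines $v_{\rm in}$.

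For $j\in V_i$, let $\sigma_j$ be the smaller of $1/L$ and the time spent at $j$ during the block. Let $S_j$ consist of the first $\sigma_j$ units of that time, and set $\mathcal D_j=\int_{S_j}\langle v_s,H_jv_s\rangle\,ds$. Then

$$2\sum_{j\in V_i}\mathcal D_j\le\|v_{\rm in}\|^2-\|v_{\rm out}\|^2,\qquad \mu\sum_{j\in V_i}\sigma_j\ge\Phi_i. \tag{12}$$

Let $\tilde v$ start from $v_{\rm in}$ and solve the same equation with $H_j$ replaced by zero. For $s\in S_j$, Duhamel's formula gives

$$\|v_s-\tilde v_s\|^2\le\Big(\int_{S_j}\|H_jv\|\Big)^2\le\sigma_jL\,\mathcal D_j\le\mathcal D_j.$$

Hence $\int_{S_j}\langle\tilde v,H_j\tilde v\rangle\le2\mathcal D_j+2\sigma_jL\mathcal D_j\le4\mathcal D_j$. Since $\tilde v$ is independent of $H_j$, this yields

$$\mu\int_{S_j}\mathbb E\|\tilde v_s\|^2ds\le4\,\mathbb E\mathcal D_j.$$

For $s\in S_j$ we also have $\|v_{\rm out}\|^2\le\|v_s\|^2\le2\|\tilde v_s\|^2+2\mathcal D_j$. Integrating over $S_j$ and using $\mu\sigma_j\le1$, we get $\mu\sigma_j\mathbb E\|v_{\rm out}\|^2\le10\,\mathbb E\mathcal D_j$. With (12), this gives

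$$\mathbb E\|v_{\rm out}\|^2\le\frac{\|v_{\rm in}\|^2}{1+\Phi_i/5}\le\Big(1-\frac{1-e^{-\Phi_i}}6\Big)\|v_{\rm in}\|^2.$$

Iterate over the $p$ blocks, and then average over the walk as in Lemma 1, using $q(\rho)\le1/2$. Summing over an orthonormal basis of vectors $v_0$, we obtain

$$\mathbb E\,\mathbf E_k\|\Pi_{\tau_r}\|_F^2\le d\,(11/12)^p.$$

Markov's inequality and a union bound over $k$ finish the proof with $p=O(\log\frac{nd}{\varepsilon\delta})$. $\square$

The lower bound holds on every network and places no restriction on messages or local computation.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. In model (3), consider any $N$-round protocol with $N+1\le c\rho$.*

1. *For every admissible distribution of the features, there are labels and constraints $\psi_k$ for which the protocol fails to return a $\frac12$-solution of the least squares problem with probability at least $1/3$.*
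2. *Let $f_k(x)=\frac12\|A_kx-b_k\|^2$, where all entries of $A_k\in\mathbb R^{m\times d}$ and $b_k$ are independent standard Gaussians. For $\varepsilon\le c/(m\Gamma^4)$, the protocol fails to return an $\varepsilon$-solution with probability at least $1/2$.*

*Proof.* Put $r=N+1$ and $p=12800$, and let $c\le1/(2p)$. Then $(2p-1)r<\rho$, so Lemma 1 gives $q(r)>2^{-1/p}\ge1-1/p$. Choose $k$ attaining $q(r)$. Then $B=\{j:\mathrm{dist}(k,j)<r\}$ is a proper subset of the nodes, and

$$\mathbf E_k\big[1-e^{-\Phi(\tau_r)}\big]\le1/p.$$

Build $\Pi$ from the unclipped Hessians $Q_j$. Let $Y_j=\mathbf E_j\Pi_\tau$, where $\tau$ is the exit time from $B$.

Fix a path from $k$. Call $j$ *heavy* if $\ell_j(\tau)>1/L$, and *light* otherwise. Let $\tilde\Pi$ be the product $\Pi_\tau$ with all light $Q_j$ replaced by zero. By Duhamel's formula, $\Pi_\tau-\tilde\Pi$ has trace norm at most $\sum_{\rm light}\ell_j(\tau)\operatorname{tr}Q_j$. The matrix $I-\tilde\Pi$ has norm at most $2$ and vanishes on the common kernel of the heavy $Q_j$.

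Since $\mathbb E\operatorname{tr}Q_j=2\mu d$ and $\operatorname{rank}Q_j\le\min\{m,d\}\le32d/\kappa$, it follows that

$$\tfrac1d\,\mathbb E\operatorname{tr}(I-\Pi_\tau)\le\min\{2,\,64\,\Phi(\tau)\}\le128\big(1-e^{-\Phi(\tau)}\big).$$

Averaging over the path gives

$$\mathbb E\big[1-\tfrac1d\operatorname{tr}Y_k\big]\le0.01. \tag{13}$$

The same argument proves (13) for the matrix $Y_k^0$ obtained by replacing $Q_k$ with zero.

**Case 1: constant accuracy.** Set all labels to zero. Constrain every client outside $B$ to the model $\theta$, drawn uniformly from the unit sphere. By (9), $x_j^*=Y_j\theta$, so $\max_j\|x_j^*\|=1$.

The variable $1-\langle\theta,Y_k\theta\rangle$ is nonnegative, and its mean is at most $0.01$ by (13). Hence $\|Y_k\theta\|>1/2$ with probability at least $0.98$. Client $k$ gives the same output for $\theta$ and $-\theta$, so its error exceeds $1/2$ with probability at least $0.49$. Some fixed $\theta$ does at least as well as this average.

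**Case 2: Gaussian data.** We show that the labels of $k$ affect a client outside $B$. Put $X=\lambda W+\mathrm{diag}(Q_j)$. On the event (6), define

$$Z=X^{-1}(e_k\otimes A_k^\top),$$

with blocks $Z_j\in\mathbb R^{d\times m}$. Then $x_j^*-Z_jb_k$ does not depend on $b_k$.

The block column $Y=(Y_j)_j$ satisfies $(XY)_j=0$ on $B$ and $\|Y\|\le\sqrt n$. Since $A_kY_k=Z^\top XY$,

$$\|A_kY_k\|\le n\,\|X\|\max_{j\notin B}\|Z_j\|. \tag{14}$$

Let $X_B^0$ be the principal submatrix of $X$ on $B$ with $Q_k$ removed. Let $C$ be the $(k,k)$ block of its inverse. Every $u\in\mathbb R^n$ supported on $B$ satisfies $u_k^2\le2\langle u,\hat Wu\rangle/\lambda_2$, so $\|C\|\le2/(\lambda\lambda_2)$. Subtracting the linear systems with and without $Q_k$ gives $Y_k=Y_k^0-CQ_kY_k$. Therefore

$$A_kY_k^0=(I+A_kCA_k^\top)A_kY_k. \tag{15}$$

We now collect four events.

* By (13), $\|Y_k^0\|\ge1/2$ with probability at least $0.98$. As $Y_k^0$ is independent of $A_k$, we get $\|A_kY_k^0\|\ge1/20$ with probability at least $0.9$.
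* Since $\mathbb E\|Q_j\|\le L$, we have $\max_j\|Q_j\|\le100nL$ with probability at least $0.99$.
* The vector $b$ of all labels has $\|b\|^2\le100nm$ with probability at least $0.99$.
* The bound (6) holds with probability at least $7/8$.

On their intersection, $\|X\|\le50m\Gamma$ and $\|I+A_kCA_k^\top\|\le201\Gamma$. So (14) and (15) give

$$\max_{j\notin B}\|Z_j\|\ge c'/(m\Gamma^3)$$

with an absolute constant $c'>0$. Also $\langle x^*,Xx^*\rangle\le\|b\|^2$, so (6) and (8) give $\|x^*\|\le29\Gamma$.

Let $j\notin B$ maximize $\|Z_j\|$; this choice depends only on the features. The output of $j$ does not depend on $b_k$. Condition on everything except $b_k$. The error of $j$ along the top left singular vector of $Z_j$ is then Gaussian with standard deviation $\|Z_j\|$. Its absolute value exceeds $\|Z_j\|/10$ with probability at least $0.92$.

The failure probabilities above sum to less than $1/2$. The claim follows for $c<c'/290$. $\square$

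Algorithm 1 forwards entire losses. The next method exchanges only one model vector per edge in each round.

> **Algorithm 2** (restarted accelerated proximal gradient method [2]).
> 1. Set $x=0$, $\beta=\lambda\lambda_{\max}$ and $K=\lceil6\sqrt{\beta/\mu_*}\rceil$.
> 2. Starting from $x$, run $K$ steps of FISTA with step size $1/\beta$. Use gradient steps for the penalty and local proximal steps for the $f_k$. Replace $x$ by the result.
> 3. Perform step 2 a total of $\lceil\log_2(\sqrt n/\varepsilon)\rceil$ times.

**Theorem 4.** *Under Assumption RC, with probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon$-solution after*

$$N^{\rm comm}=O\Big(\sqrt{\lambda\lambda_{\max}/\mu_*}\,\log\frac n\varepsilon\Big)$$

*multiplications by $W$. If the graph is vertex-transitive of degree $\Delta$ with unit weights, and $\mu_*\ge\lambda\lambda_2$, this number is $O\big(\sqrt\Delta\,\Lambda\rho\log\frac n\varepsilon\big)$.*

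*Proof.* By [2], $K$ steps from $x^0$ give $F(x^K)-F(x^*)\le2\beta\|x^0-x^*\|^2/(K+1)^2$. By Theorem 1, the left side is at least $\frac{\mu_*}4\|x^K-x^*\|^2$. So each restart halves the distance to $x^*$. Moreover, $G_{kk}(\mu_*I)\ge1/(\mu_*+\beta)$ implies $\beta/\mu_*\ge\Lambda\kappa-1\ge1$. This proves the first bound.

On a vertex-transitive graph, $T=\mu_*I$ solves (5). The killing time $\zeta$ is then exponential with rate $\mu_*$ and independent of the walk. Lemma 2 gives

$$\mathbf E_k\,\mathrm{dist}(k,\xi_\zeta)^2=O(\Lambda^2\rho^2).$$

For the reverse inequality we use the embedding argument of Lee and Peres [9]. Let $P$ be the orthogonal projector onto the $\lambda_2$-eigenspace, and put $\Psi_j=Pe_j/\|Pe_j\|$. The denominator does not depend on $j$, so $\sum_{j\sim i}\|\Psi_i-\Psi_j\|^2=2\lambda_2$. Hence $\Psi$ is $\sqrt{2\lambda_2}$-Lipschitz. Since $\mathbf E_k\Psi_{\xi_s}=e^{-\lambda\lambda_2s}\Psi_k$,

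$$\mathbf E_k\,\mathrm{dist}(k,\xi_\zeta)^2\ge\frac{\mathbf E_k\|\Psi_{\xi_\zeta}-\Psi_k\|^2}{2\lambda_2}=\frac\lambda{\mu_*+\lambda\lambda_2}\ge\frac\lambda{2\mu_*}.$$

It remains to use $\lambda_{\max}\le2\Delta$. $\square$

*Remark 1.* The Sliding methods of [8, 11, 12] use only the strong convexity of $F$. For smooth losses, their communication and gradient bounds therefore hold with $\mu_*/2$ in place of $\mu$.

*Remark 2.* Theorems 2 and 3 match up to logarithms on every network when message sizes are unrestricted. With one vector per edge, Theorem 4 matches them on bounded-degree vertex-transitive graphs with $\mu_*\ge\lambda\lambda_2$, and on the large tori below. We do not claim this for every graph.

## 4 Examples

We now evaluate the bounds on tori. The one-dimensional case is the cycle, the network named in the experiment of [12].

**Corollary 1.** *Consider model (3) with $m\le d$ on a torus of fixed dimension $D$, with unit weights and $n=M^D$ nodes. Up to logarithmic factors and an additive constant, the optimal number of rounds is*

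$$\min\Big\{M,\ \sqrt{\frac\lambda m}+\frac dm\Big\}\quad\text{for }D=1,\qquad \min\Big\{M,\ \sqrt{\frac{\lambda+d}m}\Big\}\quad\text{for }D\ge2.$$

*Algorithm 2 attains the second term of each minimum.*

*Proof.* Collecting all data takes $O(M)$ rounds. The other upper bounds follow from Theorem 4 and (7). We take $R_0=2\Lambda\kappa$ for $D=1$, and use the standard estimate $(\hat W^+)_{kk}=O(\log n)$ for $D\ge2$.

For the lower bound, let $r\le M/2$ and lift the walk to $\mathbb Z^D$. Its squared Euclidean displacement minus its number of jumps is a martingale. So the mean number of jumps up to $\tau_r$ is at most $r^2$, and $\mathbf E_k\tau_r\le r^2/\lambda$. Therefore

$$\mathbf E_k\Phi(\tau_r)\le\min\{\mu r^2/\lambda,\ r^2/\kappa\}.$$

For $D=1$, the walk visits fewer than $2r$ clients before $\tau_r$, so also $\Phi(\tau_r)\le2r/\kappa$. Jensen's inequality gives $q(r)\ge\exp(-\mathbf E_k\Phi(\tau_r))$. Thus $\rho$ is at least a constant multiple of the stated expressions, and Theorem 3 applies. $\square$

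*Remark 3.* For $D\ge3$, a ball of radius about $(d/m)^{1/D}$ already holds $d$ samples. Nevertheless, on a large torus $\Omega(\sqrt{d/m})$ rounds are needed for every $\lambda>0$. This is a limitation of the quadratic penalty itself. In Case 1 of Theorem 3, all labels within distance about $c\rho$ of client $k$ come from the model $0$ without noise. Yet (13) gives $\mathbb E\|x_k^*-\theta\|^2\le0.02$, so the client essentially receives the model of the distant clients.

*Remark 4.* The experiment in [12] uses the logistic loss, whose curvature decays at large margins. Suppose the margins at $x^*$ are known to be at most $U$ in absolute value. Continuing the loss quadratically outside $[-U,U]$ keeps the minimizer and makes it $e^{-U}/4$-strongly convex in the margin. Our upper bounds then hold with $4e^U\lambda$ in place of $\lambda$, and the terms in $d/m$ are unchanged. We do not prove a bound on $U$.
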